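# Bayesian Optimization with Expected Improvement: The Exact Worst-Case Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy Gaussian process expected improvement (GP-EI) with a posterior mean incumbent, when the objective is drawn from the prior that the algorithm uses. Over all priors on $[0,1]^d$ whose sample paths have Hölder smoothness $s$, the worst-case exponent of the cumulative regret is exactly $(s+2d)/(2s+2d)$. The upper bound needs no assumption on the information gain. The lower bound holds for one fixed kernel with information gain $O(\log^3T)$, with probability arbitrarily close to one, along a sequence of horizons. Consequently, the general $T^{3/4}$ rate stated by Wang, Wang, Ng and Petra for Lipschitz objectives has the best possible exponent when $d=1$ and is false for every $d\ge2$. Their rates for squared exponential (SE) and Matérn kernels remain true, and our upper bound improves both.

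## 1 Introduction

Bayesian optimization seeks the optimum of a function that is costly to evaluate and is observed with noise. The problem is

$$\underset{x\in C}{\text{maximize}}\ f(x),\qquad C\subseteq[0,1]^d .$$

Expected improvement (EI) models $f$ by a Gaussian process (GP) and samples where the expected excess over an incumbent value is largest (Jones et al., 1998).

One line of work bounds the cumulative regret $R_T$ through the maximum information gain $\gamma_T$. When $f$ is drawn from the prior, the rate $\tilde O(\sqrt{T\gamma_T})$ holds for GP-UCB (Srinivas et al., 2010) and for EI with an inflated variance or a randomized incumbent (Takeno et al., 2025). Wang et al. (2025) treat unmodified EI with the best posterior mean incumbent (BPMI) and the best sampled posterior mean incumbent (BSPMI). For Lipschitz sample paths and $\alpha\in(0,1]$, their Theorems 2 and 3 state that with high probability

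$$R_T=\tilde O\big(\max\{T^{(1+\alpha)/2}\sqrt{\gamma_T},\ T^{1-\alpha/2}\}\big).\tag{1}$$

For polylogarithmic $\gamma_T$ this is $\tilde O(T^{3/4})$.

A second line exhibits weaknesses of EI. With finitely many independent alternatives, EI gives inferior ones only logarithmically many samples (Ryzhov, 2016). For particular noise-free objectives, it can miss the optimum (Yarotsky, 2013) or incur linear regret by exploring too much (Wang et al., 2026; Liu, 2026). None of these results limits a bound such as (1).

Two questions remain: *1) How far can the exponent in (1) be lowered? 2) Does the information gain govern the regret of GP-EI at all?* Our contributions are as follows, where

$$\rho=\frac{s+2d}{2s+2d}.$$

- First, we construct a kernel with $s$-smooth paths and $\gamma_T=O(\log^3T)$ on which both incumbents incur regret $T^{\rho-o(1)}$ at infinitely many horizons (Theorem 3).
- Second, we prove the matching bound $T^{\rho+o(1)}$ for every prior with $s$-smooth paths (Theorem 2). The main step is that the maximal EI values have expected sum $T^{1/2+o(1)}$, however large $\gamma_T$ is (Theorem 1).
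- Third, we identify the invalid step behind (1), and we recover and strengthen its consequences for SE and Matérn kernels.

Bump constructions are standard in lower bounds (Grünewälder et al., 2010). Our example is related in spirit to that of Zhang and Combes (2021), where Thompson sampling neglects the best action for a time exponential in the dimension. Bect et al. (2019) used martingales to prove consistency of EI.

Section 2 fixes the setting. Section 3 treats single rounds, and Section 4 sums the acquisition values. Section 5 gives the cumulative regret bounds, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

We use the setting of Wang et al. (2025), with $f$ replaced by $-f$ and the domain rescaled.

### 2.1 Gaussian process

Let $f\sim GP(0,k)$ on $[0,1]^d$ with $k(x,x)=1$, and let $C$ be compact. Sampling $x_t\in C$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

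The σ-algebra $\mathcal F_t$ contains the first $t$ observations and all independent randomness used for initialization and tie-breaking. Thus $x_{t+1}$ is $\mathcal F_t$-measurable. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The posterior is given by the Gaussian formulas for the fixed design $x_1,\dots,x_t$, also at bounded stopping times. Its mean and variance satisfy

$$\mu_{t+1}(x)=\mu_t(x)+\lambda_t(x)N_{t+1},\qquad \sigma_{t+1}^2(x)=\sigma_t^2(x)-\lambda_t(x)^2,\tag{2}$$

where $N_{t+1}\sim\mathcal N(0,1)$ is independent of $\mathcal F_t$ and

$$\lambda_t(x)=\frac{\operatorname{Cov}_t(f(x),f(x_{t+1}))}{\sqrt{\sigma^2+\sigma_t^2(x_{t+1})}}.$$

### 2.2 Expected improvement and incumbents

BPMI is $\xi_t=\max_{x\in C}\mu_t(x)$, and BSPMI is $\xi_t=\max_{i\le t}\mu_t(x_i)$. **Every result below holds for both.** Let $x_t^+$ attain the maximum. With $\phi$ and $\Phi$ the standard normal density and distribution function, put

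$$EI_t(x)=\mathbb E_t(f(x)-\xi_t)_+=\sigma_t(x)\tau(z_t(x)),\qquad z_t(x)=\frac{\mu_t(x)-\xi_t}{\sigma_t(x)},$$

where $\tau(z)=z\Phi(z)+\phi(z)$. After $T_0\ge1$ initial points, GP-EI takes $x_{t+1}\in\arg\max_C EI_t$. We write $\kappa_t=EI_t(x_{t+1})$.

### 2.3 Regret and maximum information gain

Let $f^*=\max_Cf$, $r_t=f^*-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. Define

$$\gamma_T=\max_{x_1,\dots,x_T\in C}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big).$$

Every sampling sequence satisfies $\sum_{t<T}\sigma_t^2(x_{t+1})\le2\gamma_T/\log(1+\sigma^{-2})$ (Srinivas et al., 2010, Lemmas 5.3–5.4).

### 2.4 Smoothness assumption

For $s>0$, let $\|g\|_s$ be the Hölder norm on $[0,1]^d$. It bounds the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. Thus $s=1$ means Lipschitz.

**Assumption 1.** $\mathbb E\|f\|_s^2<\infty$.

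By Fernique's theorem, this holds whenever $\|f\|_s<\infty$ almost surely. It is in force throughout. Unless stated otherwise, constants may depend on $s,d,\sigma,T_0$ and $k$, and $T$ is large.

## 3 Instantaneous regret bounds

### 3.1 Technical challenges

**Challenge 1.** A small $\kappa_t$ says that each point is unlikely to beat the incumbent by much. It may still be almost certain that some point does. Lemma 1 bounds this discrepancy by a number of spatial cells.

**Challenge 2.** The usual estimate of $\sum_t\kappa_t$ is $\sqrt{T\gamma_T}$, which does not give the sharp exponent. Section 4 removes $\gamma_T$ from it.

**Challenge 3.** A lower bound must keep an adaptive algorithm with a correct prior away from the optimum. Lemma 2 does so by examining a single stopping time.

### 3.2 Upper bound for one round

**Lemma 1.** Let $D=\lceil s\rceil^d$. For $T_0\le t<T$ and $1/h\in\{1,\dots,T\}$,

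$$\mathbb E r_{t+1}\le c(\log T)^{D+1}\big(h^s+h^{-d}\,\mathbb E\kappa_t+\mathbb E\sigma_t(x_{t+1})\big).$$

### 3.3 Regions that GP-EI abandons

**Lemma 2.** Fix $\varepsilon\in(0,1)$ and $n\ge1$. There are $M,v_0>0$, depending only on $\varepsilon,n,\sigma$, with the following property. Let $0<v\le v_0$ and $T_0\le\sigma^2/v^2$, and let $P\subseteq C$ be compact. Let a centered scalar $H$ and a standard normal vector $Z$ be jointly Gaussian with $f$ and independent of the noise. Suppose that

1. $\operatorname{Var}(f(x)-H)\le v^2$ for $x\in P$;
2. $Z$ is independent of $H$, and of $f(x)$ for each $x\notin P$;
3. $\mathbb E\sup_{x\in P}|f(x)-H-\langle w(x),Z\rangle|\le v$ for some deterministic $w$ with $|w|\le v$.

Let $F$ be the maximum of $f$ over $n$ fixed points of $C$. Let $V$ be the event that more than $M/v^2$ of $x_1,\dots,x_T$ lie in $P$. Then

$$\mathbb E\Big[\Big(F-H-(1+\varepsilon)v\sqrt{\log_+\!\big(4v^2(1+T/\sigma^2)\big)}\Big)_+\mathbf 1_V\Big]\le Mv .$$

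**Remark 1 (Size of the region).** The constant $M$ does not depend on the dimension of $Z$ or on how many nearly independent values $f$ takes in $P$. The abandoned region may therefore be very likely to contain the optimum.

## 4 Summing the acquisition values

Write $\zeta_t(x)=(f(x)-\mu_t(x))/\sigma_t(x)$. The standard confidence bound is $\zeta_t(x)^2=O(\log T)$. The same bound holds for a sum over all variance scales.

**Lemma 3.** There is $c_0\ge1$ such that the following holds with probability $1-O(1/T)$. For every $x\in C$ and all $0\le t_1<\dots<t_m\le T$ with $\sigma_{t_{i+1}}(x)\le\sigma_{t_i}(x)/2$,

$$\sum_i\zeta_{t_i}(x)^2\le\beta^2:=c_0\log T .$$

Fix $\varepsilon\in(0,1/2)$ and powers of two $L\in[T^\varepsilon,2T^\varepsilon)$ and $a\in[(1+T/\sigma^2)^{-1/2},2]$. Call $t\in[T_0,T]$ *quiet* if $\kappa_t\le a$.

**Lemma 4.** With probability $1-O(1/T)$, uniformly in $a$, the integers $\lceil\xi_t/(La)\rceil$ at quiet times take at most $T^{5c_0\varepsilon}$ distinct values.

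**Theorem 1.** GP-EI satisfies $\mathbb E\sum_{t=T_0}^{T-1}\kappa_t=T^{1/2+o(1)}$.

**Proof sketch for Theorem 1.** We group the rounds by the scale $a$ of $\sigma_t(x_{t+1})$. While the incumbent stays near one level, the square of the largest EI among low-variance points, plus a correction, is a submartingale with a small range. Each round of the group adds drift of order $a^2\kappa_t^2$, so these rounds contribute little to $\sum\kappa_t^2$. By Lemma 4, few levels are ever occupied. Cauchy–Schwarz finishes the argument.

## 5 Cumulative regret bounds for GP-EI

### 5.1 Upper bound

**Theorem 2.** Under Assumption 1, $\mathbb ER_T\le T^{\rho+o(1)}$, and $\limsup_T\log R_T/\log T\le\rho$ almost surely.

### 5.2 Lower bound

**Theorem 3.** Let $s>0$, $d\ge1$, $\sigma>0$, $\delta\in(0,1)$ and $C=[0,1]^d$. There are a kernel and deterministic sequences $T_j\to\infty$ and $\rho_j\to\rho$ with the following properties.

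1. The kernel satisfies $k(x,x)=1$, Assumption 1 and $\gamma_T=O(\log^3T)$.
2. For every initial design and tie-breaking rule there is $j_0$ such that

$$\mathbb P\big(R_{T_j}\ge T_j^{\rho_j}\text{ for all }j\ge j_0\big)\ge1-\delta .$$

For this kernel, Theorems 2 and 3 give $\limsup_T\log R_T/\log T=\rho$ with probability at least $1-\delta$.

**Proof sketch for Theorem 3.** On a flat part of the objective, we place $K=n^q$ bumps with standard deviation $\Delta\approx K^{-s/d}$. Their heights are sums formed from only $nq$ Gaussian variables, so the information gain is small. The best height is nevertheless about $\Delta\sqrt{2\log K}$.

Beside them we place $n$ decoys with larger variance and a slightly lower maximum. Measured against the best decoy, each small bump has EI about $\Delta/K$. Since $\kappa_t\gtrsim t^{-1/2}$, the small bumps are neglected until $T\approx K^2/\Delta^2$, at a cost of $T\Delta\approx T^\rho$. We then repeat the construction on the flat top of every small bump.

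### 5.3 Implications of the results

The table compares exponents of $T$.

| Prior | Stated by Wang et al. (2025) | This paper |
|---|---|---|
| Lipschitz, polylogarithmic $\gamma_T$, $d=1$ | $3/4$ | $3/4$, attained |
| Lipschitz, polylogarithmic $\gamma_T$, $d\ge2$ | $3/4$ | $\frac{2d+1}{2d+2}$, attained |
| SE | $3/4$ | at most $1/2$ |
| Matérn-$\nu$ | $\frac{3\nu+2d}{4\nu+2d}$ | at most $\frac{\nu+2d}{2\nu+2d}$ |

The last two rows follow from Theorem 2, because SE paths have every smoothness and Matérn paths have every smoothness $s<\nu$ (Da Costa et al., 2023).

**Remark 2 (Failure of the general bound).** Theorem 3 contradicts (1) whenever $1\le s<d$. We read the Lipschitz assumption in the high-probability form that Wang et al. also allow, since no GP with nonconstant paths has a deterministic Lipschitz constant. The proof of their Theorem 1 applies their Lemma 4, a confidence bound for a given point, at the grid point nearest the optimizer. That point depends on $f$ and is not determined by the data. Takeno and Iwazaki (2026) raise a related concern about other transfers of frequentist arguments to the Bayesian setting.

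**Remark 3 (Comparison with GP-UCB).** For $s\ge1$, our example has $C^1$ paths, and the suprema of their derivatives have Gaussian tails. Theorem 2 of Srinivas et al. (2010) then gives GP-UCB regret $O(\sqrt{T\gamma_T\log T})=O(\sqrt T\log^2T)$ with high probability. On the same priors, the exponent of GP-EI tends to $1$ as $d$ grows.

**Remark 4 (Scope).** The kernel in Theorem 3 is nonstationary, and the horizons $T_j$ are sparse. We do not claim that the Matérn exponent above is sharp. The best observation incumbent is not treated.

## 6 Conclusions

With a posterior mean incumbent, the worst-case regret exponent of GP-EI over $s$-smooth priors is $(s+2d)/(2s+2d)$. It is the same for BPMI and BSPMI. It is also the same whether the information gain is unrestricted or polylogarithmic. Any better guarantee must use further structure of the prior.

## Appendix A. Preliminary lemmas

**Lemma 5.** The following hold, with $t\ge T_0$ and $x\in C$ in (b)–(d).

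- (a) $\sigma_t(x)\ge(1+t/\sigma^2)^{-1/2}$ and $\sigma_{t+1}(x)\ge c_1\sigma_t(x)$, where $c_1=\sigma/\sqrt{1+\sigma^2}$.
- (b) $\kappa_t\ge\phi(0)\sigma_t(x_t^+)\ge\sigma_t(x_t^+)/3$ and $EI_t(x)\le(\mu_t(x)-\xi_t)_++\sigma_t(x)$.
- (c) $\mu_t(x)+z\sigma_t(x)-\xi_t\le\kappa_t/\Phi(-z)$ for every real $z$.
- (d) $\xi_t-\mu_t(x_{t+1})\le v\sqrt{\log(v^2(1+t/\sigma^2))}$ whenever $v\ge\sigma_t(x_{t+1})$.
- (e) $\tau\le2\Phi$ on $(-\infty,1]$, and $\tau\phi\le\Phi$ on $\mathbb R$.
- (f) Suppose a Gaussian vector has covariance $\Sigma$, and covariance $\Sigma'$ after conditioning on $r$ scalars jointly Gaussian with it. Then

$$\log\det(I+\Sigma/\sigma^2)\le r\log(1+\operatorname{tr}\Sigma/\sigma^2)+\operatorname{tr}\Sigma'/\sigma^2 .$$

Part (d) is the argument of Wang and de Freitas (2014), also used by Wang et al. (2025). Part (f) follows the low-rank splitting of Vakili et al. (2021).

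*Proof.* (a) With unit feature vectors $\psi(x)$, the posterior covariance operator is $(I+\sigma^{-2}\sum_i\psi(x_i)\otimes\psi(x_i))^{-1}\succeq(1+t/\sigma^2)^{-1}I$. The second claim follows from $\lambda_t(x)^2\le\sigma_t^2(x)/(1+\sigma^2)$.

(b) Evaluate $EI_t$ at $x_t^+$, and use $\tau(z)\le z_++1$.

(c) Apply Markov's inequality to $(f(x)-\xi_t)_+$.

(d) We may assume $z=z_t(x_{t+1})<0$. Then $\phi(0)(1+t/\sigma^2)^{-1/2}\le\kappa_t\le v\phi(z)$. Solve for $|z|$.

(e) By log-concavity, the mean excess $\tau/\Phi$ is increasing, and its value at $1$ is below $2$. This gives both claims for $z\le1$. For $z\ge1$, we have $\tau(z)\phi(z)\le2z\phi(z)\le2\phi(1)<1/2$.

(f) The matrix $\Sigma-\Sigma'$ is positive semidefinite of rank at most $r$. Use concavity of $\log\det$ at $I+(\Sigma-\Sigma')/\sigma^2$. ∎

**Lemma 6.** Let $X\sim\mathcal N(zv,v^2)$ and $N\sim\mathcal N(0,1)$ be jointly Gaussian with covariance $\lambda$, where $v>0$. Put $G(y)=\mathbb E[(X-y)_+\mid N]$. For every real $\lambda'$,

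$$\mathbb E\,G(\lambda'N)^2\ge(\mathbb EX_+)^2+\tfrac12\lambda^2\Phi(z)^2-8\lambda'^2 .$$

*Proof.* Let $Y=G(0)$, $m=\mathbb EY=v\tau(z)$, $u^2=\operatorname{Var}Y$ and $\pi=\mathbb P(X>0\mid N)$. Gaussian integration by parts gives

$$\mathbb E[NY]=\lambda\Phi(z),\qquad\mathbb E[N\pi]=\lambda\phi(z)/v .$$

The first identity implies $u\ge|\lambda|\Phi(z)$. By Cauchy–Schwarz and Lemma 5(e),

$$|\mathbb E[N\pi Y]|\le|\mathbb E[N\pi(Y-m)]|+|\lambda|\tau(z)\phi(z)\le2u .$$

The function $G^2$ is convex, so $G(y)^2\ge Y^2-2y\pi Y$. Therefore

$$\mathbb E\,G(\lambda'N)^2\ge m^2+u^2-4|\lambda'|u\ge m^2+u^2/2-8\lambda'^2.\qquad∎$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Split $[0,1]^d$ into cubes $Q$ of side $h$. Let $\Pi_Q$ be tensor-product polynomial interpolation on $Q$ at $D$ nodes. It is bounded in the supremum norm and reproduces polynomials of degree less than $s$. Taylor's theorem gives

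$$\sup_Q|f-\Pi_Qf|\le ch^s\|f\|_s.\tag{3}$$

Condition on $\mathcal F_t$. Write $\Pi_Q(f-\mu_t)(x)=\langle\alpha_Q(x),G_Q\rangle$ with $G_Q\sim\mathcal N(0,I_D)$, and put $\chi_Q=|G_Q|$. Posterior variances are at most prior variances, so (3) gives $|\alpha_Q(x)|\le\sigma_t(x)+ch^s$. Hence, for $x\in Q\cap C$,

$$f(x)-\xi_t\le\big[\mu_t(x)+\chi_Q\sigma_t(x)-\xi_t\big]+ch^s\big(\chi_Q+\|f\|_s+\mathbb E_t\|f\|_s\big).$$

By Lemma 5(c), the bracket is at most

$$\frac{\kappa_t}{\Phi(-\min\{\chi_Q,\log T\})}+(\chi_Q-\log T)_+ .$$

The density of $\chi_Q$ is proportional to $y^{D-1}e^{-y^2/2}$, and $1/\Phi(-y)\le c(1+y)e^{y^2/2}$. So the first term has conditional mean $O(\kappa_t\log^{D+1}T)$, and the mean of the second decays faster than any power of $T$. Sum these bounds over $Q$ and use $\mathbb E\max_Q\chi_Q=O(\sqrt{\log T})$. This gives

$$\mathbb E[f^*-\xi_t]\le c(\log T)^{D+1}(h^s+h^{-d}\mathbb E\kappa_t).$$

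Finally, $\mathbb Er_{t+1}=\mathbb E[f^*-\xi_t]+\mathbb E[\xi_t-\mu_t(x_{t+1})]$, and Lemma 5(d) bounds the last term. ∎

### B.2 Proof of Lemma 2

Constants in this proof depend only on $\varepsilon,n,\sigma$. Call a sample in $P$ a *visit*. Choose $y_0$ such that $\varepsilon y>\log(1+9y)$ for all $y\ge y_0$. Put $m_1=\lceil\sigma^2/v^2\rceil$ and $m_2=\lceil y_0\sigma^2/v^2\rceil$.

*Step 1: an early visit has small variance.* For a fixed design, the average of the first $m_1$ observations in $P$ estimates $H$ with root mean square error at most $2v$. After these visits, the posterior standard deviation is therefore at most $2v$ for $H$, and at most $3v$ for $f(x)$ with $x\in P$.

Suppose each of the next $m_2$ visits has $\sigma_t(x_{t+1})>(1+\varepsilon)v$. Discarding the observations outside $P$ only increases these variances. Apply the chain rule for determinants, and then Lemma 5(f) with conditioning on $H$. With $y=m_2v^2/\sigma^2$ and $v_0$ small, we get

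$$(1+\varepsilon)y\le m_2\log\big(1+(1+\varepsilon)^2v^2/\sigma^2\big)\le\log(1+9y)+y .$$

This contradicts $y\ge y_0$.

Let $\theta$ be the first $t<T$ such that $x_{t+1}\in P$, at least $m_1$ visits precede it, and $\sigma_t(x_{t+1})\le(1+\varepsilon)v$. Put $\theta=T$ if there is none. Then $\theta$ is a stopping time, and at most $m_1+m_2$ visits occur by time $\theta$. For $M$ large, $V\subseteq\{\theta<T\}$.

*Step 2: the posterior mean is still flat on $P$.* Let $u(x)=\operatorname{Cov}(f(x),Z)$. Conditions 1 and 2 give $|u|\le v\mathbf 1_P$. Revealing the process $f-\langle u,Z\rangle$, which is independent of $Z$, can only reduce the posterior covariance of $Z$. Hence

$$\operatorname{Cov}_\theta Z\succeq\Big(I+\sigma^{-2}\sum_{i\le\theta}u(x_i)u(x_i)^\top\Big)^{-1}\succeq I-\sigma^{-2}\sum_{i\le\theta}u(x_i)u(x_i)^\top .$$

It follows that

$$\mathbb E|\mathbb E_\theta Z|^2=\mathbb E\operatorname{tr}(I-\operatorname{Cov}_\theta Z)\le(m_1+m_2)v^2/\sigma^2=O(1).$$

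By condition 3, the variable $S=\sup_P|\mu_\theta-\mathbb E_\theta H|$ has $\mathbb ES=O(v)$.

*Step 3: decomposition at $\theta$.* On $\{\theta<T\}$ we have $\theta\ge m_1\ge T_0$. Since $P$ has been sampled, $\xi_\theta\ge\mathbb E_\theta H-S$. Lemma 5(b) then gives $\kappa_\theta\le2S+2v$. Write

$$F-H=[\xi_\theta-\mu_\theta(x_{\theta+1})]+[F-\xi_\theta]+[\mu_\theta(x_{\theta+1})-\mathbb E_\theta H]+[\mathbb E_\theta H-H].$$

By Lemma 5(d), the first bracket is at most the square-root term in the statement. The positive parts of the other three have $\mathbb E_\theta$-means at most $n\kappa_\theta$, $S$ and $2v$. Take expectations on $\{\theta<T\}$ and enlarge $M$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3

Let $J=O(\log T)$ be the least integer with $2^{-J}\le(1+T/\sigma^2)^{-1/2}$. Fix a point $x'$. Append to (2) a last step with $\mu_{T+1}(x')=f(x')$ and $\sigma_{T+1}(x')=0$. Let $\theta_l$ be the first time at which $\sigma_t(x')\le2^{-l}$, so that $\theta_{J+1}=T+1$. For $0\le l\le J$, set

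$$O_l(x')=2^l\max_{\theta_l\le t\le\theta_{l+1}}|\mu_t(x')-\mu_{\theta_l}(x')| .$$

After $\theta_l$, the increments are conditionally Gaussian and their variances sum to at most $4^{-l}$. The exponential maximal inequality gives $\mathbb P_{\theta_l}(O_l>y)\le2e^{-y^2/2}$, and so $\mathbb E_{\theta_l}e^{O_l^2/4}\le3$. Iterating,

$$\mathbb E\exp\Big(\sum_lO_l^2/4\Big)\le3^{J+1}.$$

Take a grid of mesh $T^{-3/\min(s,1)}$. By a union bound, with probability $1-O(1/T)$ we have $\sum_lO_l(x')^2=O(\log T)$ at every grid point. By Markov's and Doob's inequalities, we may also assume $\|f\|_s\le T$ and $\max_t\mathbb E_t\|f\|_s\le T$.

Let $x'$ be the grid point nearest to $x$. Both $f-\mu_t$ and $\sigma_t$ differ between $x$ and $x'$ by $O(T^{-2})\le2^{-J}$. If $2^{-j-1}<\sigma_t(x)\le2^{-j}$, then $t\ge\theta_{(j-1)_+}$, and therefore

$$|\zeta_t(x)|\le1+4\sum_{l\ge(j-1)_+}2^{j-l}O_l(x').$$

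The times $t_i$ correspond to distinct $j\le J$. By Young's convolution inequality, the sum of their squared scores is $O(J+\sum_lO_l(x')^2)=O(\log T)$. ∎

### C.2 Proof of Lemma 4

*Step 1: the good event.* Put $z_0=1+\varepsilon\sqrt{\log T}$ and $p=\Phi(-z_0)=T^{-\varepsilon^2/2+o(1)}$. Consider pairs $(A,w)$, where $A\in[La,2L]$ is a power of two, $w\in A\mathbb Z$ and $|w|\le T$. For such a pair, call a time $t\le T$

- an *alarm* if $\max_C(\mu_t+z_0\sigma_t)\ge w+A$;
- *low* if it is quiet and $\xi_t\le w$;
- a *return* if it is the first low time after some alarm.

At an alarm, some point $x$ has $\mathbb P_t(f(x)\ge w+A)\ge p$. From then on this probability is a martingale in $[0,1]$. At a low time it is at most $a/A\le p/2$, by Markov's inequality. In particular, no low time is an alarm.

By optional stopping, an alarm is followed by a low time with conditional probability at most $(1-p)/(1-p/2)\le1-p/2$. So a pair has $m$ or more returns with probability at most $(1-p/2)^m$.

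Let $\mathcal E$ be the event that the conclusion of Lemma 3 holds, every pair has at most $T^{\varepsilon^2}$ returns, and $|N_t|\le L$ for all $t\le T$. There are polynomially many pairs, so $\mathbb P(\mathcal E^c)=O(1/T)$.

We now work on $\mathcal E$. There $|\zeta_t|\le\beta$, and hence $|\xi_t|\le2\beta$. If $r$ is quiet, then $\sigma_r(x_r^+)\le3a$, and so

$$\xi_t\ge\mu_t(x_r^+)\ge\xi_r-6\beta a\qquad(r\le t\le T).\tag{4}$$

*Step 2: distance between quiet levels.* Fix a quiet $t$ and put $x=x_t^+$. Then $\sigma_t(x)\le3a$ and $|f(x)-\xi_t|\le3\beta a$. For every quiet $r\le t$,

$$|\xi_t-\xi_r|\le La+\beta\sigma_r(x)\,\mathbf 1\{\zeta_r(x)^2>\varepsilon\log T\}.\tag{5}$$

One direction is (4). For the other, start from $\xi_t-\xi_r\le3\beta a+\mu_r(x)+\zeta_r(x)\sigma_r(x)-\xi_r$. Apply Lemma 5(c), with $z=\sqrt{\varepsilon\log T}$ if the indicator vanishes and with $z=0$ otherwise.

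*Step 3: every scale produces a return.* Let $m'=\lceil c_0/\varepsilon^2\rceil$ and $B=3(2/c_1)^{m'}$. Let $A\in[La,1/B]$ be a power of two, and put $w=A\lceil\xi_t/A\rceil$. We claim that $(A,w)$ has a return $r\le t$ with $\sigma_r(x)\le BA$.

The standard deviation at $x$ falls from $1$ to at most $3a$ by time $t$, and each step multiplies it by at least $c_1$. Hence there are $m'$ times before $t$ at which it lies in $[3A,BA]$, each value being at most half the previous one. By Lemma 3, one of these times $r'$ has $|\zeta_{r'}(x)|\le\varepsilon\sqrt{\log T}$. Then

$$\mu_{r'}(x)+z_0\sigma_{r'}(x)\ge f(x)+3A\ge\xi_t+2A\ge w+A .$$

So $r'$ is an alarm. Since $t$ is low, a return occurs in $(r',t]$, which proves the claim.

*Step 4: counting.* Let $\mathcal T_0$ consist of the first quiet time $t_0$. Form $\mathcal T_{i+1}$ by adding to $\mathcal T_i$ all returns of all pairs $(A,w)$ such that $|w-\xi_r|\le6\beta BA$ for some $r\in\mathcal T_i$. Each $r$ contributes $O(\beta B\log T)$ pairs, so $|\mathcal T_{i+1}|\le T^{2\varepsilon^2}|\mathcal T_i|$. For $m=\lceil c_0/\varepsilon\rceil$ we obtain $|\mathcal T_m|\le T^{4c_0\varepsilon}$. These sets do not depend on $t$.

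Suppose that $t_i\in\mathcal T_i$, $t_i\le t$ and $|\xi_t-\xi_{t_i}|>5\beta BLa$. By (5), $\zeta_{t_i}(x)^2>\varepsilon\log T$ and $v:=\sigma_{t_i}(x)>4BLa$. Choose a power of two $A\in(v/(4B),v/(2B)]$. Step 3 gives a return $t_{i+1}\le t$ with $\sigma_{t_{i+1}}(x)\le v/2$. It belongs to $\mathcal T_{i+1}$, because

$$|w-\xi_{t_i}|\le A+La+\beta v\le6\beta BA .$$

By Lemma 3, the supposition cannot hold for all $i=0,\dots,m$. Thus $\xi_t$ lies within $5\beta BLa$ of $\xi_r$ for some $r\in\mathcal T_m$. The number of values in the lemma is at most $(10\beta B+2)T^{4c_0\varepsilon}\le T^{5c_0\varepsilon}$. ∎

### C.3 Proof of Theorem 1

The lower bound follows from Lemma 5(a) and (b). We prove the upper bound.

*Step 1: rounds with $z_t(x_{t+1})>1$.* Both $x_t^+$ and $x_{t+1}$ are candidates for the next incumbent. Hence

$$\mathbb E_t\xi_{t+1}\ge\xi_t+(\mu_t(x_{t+1})-\xi_t)_+ .$$

In the rounds considered, $\kappa_t\le2(\mu_t(x_{t+1})-\xi_t)$. By telescoping, they contribute at most $4\mathbb E\|f\|_\infty$ to the expected sum.

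Call $t\in[T_0,T)$ an *$a$-round* if $z_t(x_{t+1})\le1$ and $a/4<\sigma_t(x_{t+1})\le a/2$. Such a round is quiet. Every remaining round is an $a$-round for one of $O(\log T)$ values of $a$. Fix $a$ and put $A=La$.

*Step 2: epochs.* An epoch begins at the first $a$-round $t_0$ not covered by an earlier epoch. Put $u=\xi_{t_0}$. The epoch is $[t_0,t_1)$, where $t_1$ is the first $t>t_0$ at which one of the following occurs:

$$\text{(i) }\max_C(\mu_t+\sigma_t)\ge u+2A,\qquad\text{(ii) }\xi_t<u-A,\qquad\text{(iii) }|N_t|>L,\qquad\text{(iv) }t=T.$$

Condition (i) fails at $t_0$ by Lemma 5(c). On $\mathcal E$, condition (iii) never occurs, and (4) excludes (ii).

Let $w=A\lceil u/A\rceil$. An ending of type (i) is an alarm for $(A,w)$, and the next epoch with the same $w$ begins at a low time. So on $\mathcal E$, at most $T^{\varepsilon^2}+1$ epochs share a value of $w$. There are never more than $T$ epochs. By Lemma 4, the expected number of epochs is $O(T^{6c_0\varepsilon})$.

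*Step 3: a potential within one epoch.* For $t\ge t_0$, define

$$Y_t=\max\{EI_t(x):x\in C,\ \sigma_t(x)\le a\}.$$

The set of admissible points is nonempty and grows with $t$. For $t_0\le t<t_1$, the failure of (i) and (ii) gives

$$|\xi_t-u|\le2A,\qquad\sigma_t(x_t^+)\le3A,\qquad Y_t\le4A.\tag{6}$$

Let $\bar x$ attain $Y_t$, choosing $\bar x=x_{t+1}$ in $a$-rounds. Keep $\bar x$ and $x_t^+$ fixed for one step, and put

$$\tilde\xi_{t+1}=\mu_{t+1}(x_t^+),\qquad\tilde Y_{t+1}=\mathbb E_{t+1}(f(\bar x)-\tilde\xi_{t+1})_+ .$$

Define

$$\Psi(y,\xi)=y^2+8(\xi-u)^2+100LA(\xi-u),$$

and write $\Psi_t=\Psi(Y_t,\xi_t)$ and $\tilde\Psi_t=\Psi(\tilde Y_t,\tilde\xi_t)$.

Apply Lemma 6 given $\mathcal F_t$, with $X=f(\bar x)-\xi_t$, $N=N_{t+1}$ and $\lambda'=\lambda_t(x_t^+)$. The term $8(\xi-u)^2$ gains exactly $8\lambda'^2$ in expectation. Therefore

$$\mathbb E_t\tilde\Psi_{t+1}-\Psi_t\ge\tfrac12\lambda_t(\bar x)^2\Phi(z_t(\bar x))^2\ge\frac{a^2\kappa_t^2}{128(1+\sigma^2)}\mathbf 1\{t\text{ is an }a\text{-round}\}.\tag{7}$$

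The last step uses $\lambda_t(x_{t+1})\ge\sigma_t^2(x_{t+1})/\sqrt{1+\sigma^2}$ and $\Phi\ge\tau/2$ on $(-\infty,1]$.

For $t_0<t<t_1$, put $g=\xi_t-\tilde\xi_t$. By (6) and the failure of (iii), $0\le g\le6LA$. The previous $\bar x$ is still admissible, so $\tilde Y_t\le Y_t+g$. Expanding the squares and using (6),

$$\tilde\Psi_t-\Psi_t\le g\,(8A+32A+9g-100LA)\le0.\tag{8}$$

Also $\Psi_{t_0}\ge0$, and (6) at time $t_1-1$ gives $\tilde\Psi_{t_1}\le cLA^2(1+\max_{t_0<t\le T}N_t^2)$. Sum (7) over the epoch and telescope with (8). We obtain

$$\mathbb E_{t_0}\sum_{a\text{-rounds in the epoch}}\kappa_t^2\le ca^{-2}\,\mathbb E_{t_0}\tilde\Psi_{t_1}=O(L^3\log T).$$

*Step 4: summation.* Multiply by the expected number of epochs and sum over $a$. This gives

$$\mathbb E\sum_t\kappa_t^2\,\mathbf 1\{z_t(x_{t+1})\le1\}=O(T^{10c_0\varepsilon}).$$

The constant $c_0$ does not depend on $\varepsilon$, which is arbitrary. Cauchy–Schwarz and Step 1 complete the proof. ∎

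## Appendix D. Cumulative regret proofs

### D.1 Proof of Theorem 2

Apply Lemma 5(f), conditioning on the values of $f$ at the interpolation nodes. By (3), $\gamma_T=O(h^{-d}\log T+Th^{2s})$. Choosing $h\asymp T^{-1/(2s+d)}$ gives $\gamma_T=O(T^{d/(2s+d)}\log T)$. Hence

$$\sum_{t<T}\sigma_t(x_{t+1})=\tilde O\big(T^{1-s/(2s+d)}\big)=O(T^\rho).$$

The initial points contribute $O(1)$ to $\mathbb ER_T$. Lemma 1 and Theorem 1 now give

$$\mathbb ER_T\le T^{o(1)}\big(Th^s+h^{-d}\sqrt T+T^\rho\big).$$

Take $h\asymp T^{-1/(2s+2d)}$. The almost sure claim follows from Markov's inequality at $T=2^i$, the Borel–Cantelli lemma and the monotonicity of $R_T$. ∎

### D.2 Proof of Theorem 3

*Step 1: construction.* Fix a smooth $b:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals $1$ on $[1/3,2/3]^d$. For a cube $Q$, let $b_Q$ be the rescaled copy of $b$, and call the image of $[1/3,2/3]^d$ the *core* of $Q$.

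We build smooth Gaussian processes $f_j$ of finite rank and unit variance, together with finite families $\mathcal Q_j$ of disjoint closed cubes. On each $Q\in\mathcal Q_j$, the process $f_j$ equals a single variable $H_Q$. Start with $f_0$ equal to one standard normal variable and $\mathcal Q_0=\{[0,1]^d\}$.

At stage $j\ge1$, put $\varepsilon=1/(10j)$ and $\delta_j=2^{-j}\delta$. Choose $n\ge2$ so large that the maximum of $n$ independent standard normals has mean above $(1-\varepsilon)\sqrt{2\log n}$, and lies in $[(1-\varepsilon)\sqrt{2\log n},\sqrt{2\log n}]$ with probability at least $1-\delta_j/4$. For an integer $q\ge j$, set

$$K=n^q,\qquad\ell=\sqrt{2\log K},\qquad\Delta=K^{-s/d}/q,\qquad\Delta'=(1-2\varepsilon)\sqrt q\,\Delta,\qquad T_j=\big\lfloor\Delta^{-2}e^{(1-6\varepsilon)^2\ell^2}\big\rfloor .$$

We take $q=q_j$ large enough for the finitely many requirements marked "for large $q$" below. None of them depends on later stages. Write $\Delta_j$ for $\Delta$, and put $\Delta_0=1$.

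In each $Q\in\mathcal Q_{j-1}$, fix disjoint cubes $D_{Q,1},\dots,D_{Q,n}$ and $P_Q$, independently of $q$. Inside $P_Q$, take disjoint cubes $P_{Q,\omega}$ of side $\asymp K^{-1/d}$, indexed by $\omega\in\{1,\dots,n\}^q$. Take new independent standard normals $U_i$ and $Z^Q_{l,i}$ for $i\le n$ and $l\le q$, and put

$$W^Q_\omega=q^{-1/2}\sum_{l\le q}Z^Q_{l,\omega_l}.$$

Define

$$f_j=\begin{cases}H_Q\cos(\Delta'b_{D_{Q,i}})+U_i\sin(\Delta'b_{D_{Q,i}})&\text{on }D_{Q,i},\\ H_Q\cos(\Delta b_{P_{Q,\omega}})+W^Q_\omega\sin(\Delta b_{P_{Q,\omega}})&\text{on }P_{Q,\omega},\\ f_{j-1}&\text{elsewhere.}\end{cases}$$

Let $\mathcal Q_j$ consist of the cores of all the $P_{Q,\omega}$. Then $f_j$ is smooth, has unit variance, and is constant on each of these cores.

*Step 2: smoothness.* The changes have disjoint supports. The functions $\sin(\Delta b_{P_{Q,\omega}})$ and $1-\cos(\Delta b_{P_{Q,\omega}})$ have derivatives of order $i$ of size $O(\Delta K^{i/d})$. Also $\mathbb E\max|W^Q_\omega|^2=O(q)$. As $q\to\infty$ with the other choices fixed,

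$$(\mathbb E\|f_j-f_{j-1}\|_s^2)^{1/2}=O(\Delta'+\sqrt q\,\Delta K^{s/d})\to0 .$$

For large $q$, this is at most $2^{-j}\Delta_{j-1}^2$, and $\Delta_j\le\min\{\Delta_{j-1}/2,\varepsilon,\delta_j/4\}$. So $f_j$ converges to a unit-variance Gaussian process $f$ that satisfies Assumption 1, and

$$(\mathbb E\|f-f_j\|_s^2)^{1/2}\le\Delta_j^2.\tag{9}$$

Let $k$ be its covariance. Note that $f=f_j$ outside the cubes of $\mathcal Q_j$.

*Step 3: information gain.* For large $q$, the process $f_j$ involves at most $q_j^2$ Gaussian variables. Suppose $\Delta_j^{-1}\le T<\Delta_{j+1}^{-1}$. Then $q_j=O(\log T)$, and

$$\operatorname{Var}(f(x)-f_j(x))\le\big(\sqrt{q_{j+1}}\,\Delta_{j+1}+\Delta_{j+1}^2\big)^2\le4q_{j+1}\Delta_{j+1}^2\le4/T .$$

Lemma 5(f) gives $\gamma_T=O(\log^3T)$.

*Step 4: location of the optimum.* Let $\mathcal G_j$ be the event that

$$(1-\varepsilon)\sqrt{2\log n}\le\max_iU_i\le\sqrt{2\log n}$$

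and that every $Q\in\mathcal Q_{j-1}$ has $|H_Q|\le q$ and $\max_\omega W^Q_\omega\ge(1-\varepsilon)\ell$. We have $\max_\omega W^Q_\omega=q^{-1/2}\sum_l\max_iZ^Q_{l,i}$. By the law of large numbers, $\mathbb P(\mathcal G_j^c)\le\delta_j/2$ for large $q$.

Let $F_Q$ be the maximum of $f$ over the centers of $D_{Q,1},\dots,D_{Q,n}$. Since $\Delta$ is exponentially small in $q$, we can expand the sines and cosines to first order. On $\mathcal G_j$, for large $q$,

$$F_Q\ge H_Q+(1-3\varepsilon)\ell\Delta,\tag{10}$$

$$\sup_{Q\setminus P_Q}f_j\le H_Q+(1-2\varepsilon)\ell\Delta+\Delta,\qquad\max_{P_Q}f_j\ge H_Q+(1-\varepsilon)\ell\Delta-\Delta.\tag{11}$$

For large $q$ we also have $\varepsilon\ell\ge4$, and on $\mathcal G_j$ the function $\varphi\mapsto H_Q\cos\varphi+(\max_\omega W^Q_\omega)\sin\varphi$ increases on $[0,\Delta]$. So the maximum of $f_j$ over $P_Q$ is attained on a core. By (11) and induction, on $\bigcap_{i\le j}\mathcal G_i$ the global maximum of $f_j$ is attained on a cube of $\mathcal Q_j$. In particular, $\max f_{j-1}=\max_{Q\in\mathcal Q_{j-1}}H_Q$ on this event.

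By (9), $\|f-f_j\|_\infty\le\Delta$ except with probability $\delta_j/4$. When this and $\bigcap_{i\le j}\mathcal G_i$ hold, (11) gives

$$f^*-f(x)\ge\varepsilon\ell\Delta-3\Delta\ge\Delta\qquad\text{for all }x\notin\textstyle\bigcup_{Q\in\mathcal Q_{j-1}}P_Q.\tag{12}$$

*Step 5: GP-EI abandons every $P_Q$.* Apply Lemma 2 with $P=P_Q$, $H=H_Q$, $Z=Z^Q$, $F=F_Q$, $v=(1+\varepsilon)\Delta$ and $T=T_j$. We have $v\le v_0$ for large $q$, and $T_0\le\sigma^2/v^2$ for all $j$ from some $j_0$ on. The three conditions hold for the following reasons.

1. By (9), $f(x)-H_Q$ has standard deviation at most $\Delta+\Delta^2\le v$ on $P_Q$.
2. The vector $Z^Q$ enters neither $H_Q$ nor any $f_i(x)$ with $x\notin P_Q$.
3. Let $w(x)$ be the coefficient of $Z^Q$ in $f_j(x)$. Then $|w|\le\Delta$, and the remainder is at most $\|f-f_j\|_\infty+\Delta^2|H_Q|$, whose mean is at most $v$.

The logarithm in Lemma 2 equals $(1-6\varepsilon)^2\ell^2+O(1)$, and $(1+\varepsilon)^2(1-6\varepsilon)<1-4\varepsilon$. So the square-root term is at most $(1-4\varepsilon)\ell\Delta$ for large $q$. By (10), the positive part in Lemma 2 is at least $\varepsilon\ell\Delta$ on $\mathcal G_j$. Writing $V_Q$ for the event in that lemma, we get

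$$\mathbb P\Big(\mathcal G_j\cap\bigcup_QV_Q\Big)\le\frac{2M|\mathcal Q_{j-1}|}{\varepsilon\ell}\le\frac{\delta_j}4$$

for large $q$, because $M$ depends on neither $q$ nor $k$. If no $V_Q$ occurs, at most $|\mathcal Q_{j-1}|M/v^2$ of the first $T_j$ samples lie in $\bigcup_QP_Q$. For large $q$, this number is at most $T_j/2$.

*Step 6: conclusion.* The failure probabilities sum to at most $\sum_j\delta_j=\delta$. Outside these failures, (12) gives $R_{T_j}\ge T_j\Delta_j/2$ for all $j\ge j_0$. Define $\rho_j$ by $T_j^{\rho_j}=T_j\Delta_j/2$. As $j\to\infty$,

$$\frac{\log(1/\Delta_j)}{\log K}\to\frac sd,\qquad\frac{\log T_j}{\log K}\to\frac{2s}d+2 .$$

Hence $\rho_j\to1-s/(2s+2d)=\rho$. ∎
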